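# HOW MANY OBSERVATIONS MUST A NONNEGATIVE DENSITY ESTIMATE COMBINE?

Claude

*Autonomous unpublished manuscript*

**Abstract.** A variable window density estimator is nonnegative and can converge as fast as a fourth-order kernel estimator, but its pilot makes every summand depend on the whole sample. We determine how much of this dependence is needed. Consider sums of terms that each involve at most $k$ of the $n$ observations. Their risk is the worst mean squared error at a point, over densities with four bounded derivatives that are bounded away from zero at that point. For fixed $k$, no nonnegative sum improves on the rate $n^{-4/5}$. A polynomial improvement requires $k$ of order $\log n$, and this order suffices for $n^{-8/9}$. If every term is nonnegative, the minimax risk has exact order $n^{-20/23}k^{-4/23}$ for $C\log n\le k\le n^{1/9}$. A truncated variable window estimator, with windows tuned to the point, attains this up to a logarithmic factor. The corresponding rates are found for every Hölder exponent above 2 and every dimension.

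*Key words and phrases.* Bias reduction, minimax lower bound, pilot estimate, subsampling, U-statistic, variable bandwidth.

## 1. Introduction.

A density estimate ought to be nonnegative, and it ought to benefit from the smoothness of the density. For kernel estimators these aims conflict. With a sample $X_1,\dots,X_n$ on the line, a nonnegative kernel gives mean squared error of order $n^{-4/5}$ [Rosenblatt (1956)]. A signed kernel gives the optimal order $n^{-8/9}$ when the density $f$ has four bounded derivatives.

One way out is to give each observation its own window, as in

$$\hat f(x)=n^{-1}\sum_{i=1}^n K_{h_i}(x-X_i)\,1_{\{|x-X_i|<r\}}, \tag{1}$$

where $K_h$ is the probability density $K$ rescaled by $h$. Abramson (1982) proposed $h_i\propto f(X_i)^{-1/2}$. Terrell and Scott (1992) found that distant observations can spoil the bias of this rule, and Hall, Hu and Marron (1995) introduced the indicator in (1) to exclude them. They obtained the rate $n^{-8/9}$, and showed that the order of the error is unchanged when $f(X_i)$ is replaced by a pilot estimate. For other nonnegative estimators with fast rates see Terrell and Scott (1980), Jones, Linton and Nielsen (1995), Glad, Hjort and Ushakov (2003) and Giné and Sang (2010).

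Each summand of the ideal version of (1) involves one observation, while each summand of the practical version involves all $n$. We ask how far the second can be moved towards the first. Say that an estimator has *degree* $k$ if

$$\hat f(x)=\sum_{I\subset\{1,\dots,n\},\ |I|\le k}T_I(X_i:i\in I), \tag{2}$$

and that it is *termwise nonnegative* if every $T_I\ge0$. Estimator (1) is of this kind whenever $h_i$ is computed, by any rule, from $X_i$ and a pilot sample of $k-1$ observations whose indices are fixed in advance. So is any average of nonnegative estimates computed from subsamples of size $k$.

On the line, with four bounded derivatives and $f(x)$ bounded away from zero, the minimax rates are as follows.

| Degree | Nonnegative sum | Nonnegative terms |
|---|---|---|
| $k$ fixed | $n^{-4/5}$ | $n^{-4/5}$ |
| $k=o(\log n)$ | $n^{-4/5+o(1)}$ | $n^{-4/5+o(1)}$ |
| $C\log n\le k\le n^{1/9}$ | $n^{-8/9}$ | $n^{-20/23}k^{-4/23}$ |
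| $k\ge n^{1/9}$ | $n^{-8/9}$ | $n^{-8/9}$ |

The barrier for $k=1$ is classical. It reflects the saturation of positive linear operators [Korovkin (1960)]. We know of no earlier determination of these rates for general $k$. Keane and O'Brien (1994) and Jacob and Thiery (2015) study the existence of exactly unbiased estimators under range constraints. Low (1995) and Derumigny and Schmidt-Hieber (2023) bound the trade-off between bias and variance, with no constraint on sign or degree.

Section 2 treats nonnegative sums, and Section 3 contains the main result, on nonnegative terms. Section 4 returns to the form (1). Proofs are in Section 5. Throughout, we estimate at one point, the estimators may use the constants defining the class of densities, and they are not required to integrate to 1.

## 2. Nonnegative estimators of given degree.

Let the observations be independent with density $f$ on $\mathbb R^d$, and take $x=0$. Fix $\beta>2$ and put $\ell=\lceil\beta\rceil-1$. Let $\Sigma(L)$ consist of the functions whose partial derivatives of orders $0,\dots,\ell$ are bounded by $L$, those of order $\ell$ being Hölder continuous with exponent $\beta-\ell$ and constant $L$. For $b>0$ define

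$$\mathcal F=\{f\in\Sigma(L): f\text{ is a density and } f(0)\ge b\}.$$

A lower bound on $f(x)$ is also what determines the truncation constant of Hall, Hu and Marron. To exclude degenerate classes, assume that

$$\Sigma(L/2)\text{ contains a density } f_*\text{ equal to }2b\text{ on some ball }\{|t|\le s_0\},\quad 0<s_0\le1. \tag{3}$$

For any $b$, this holds when $L$ is large enough.

The risk of an estimator is $\sup_{f\in\mathcal F}E_f\{\hat f(0)-f(0)\}^2$. The terms in (2) are taken to be integrable under each $f\in\mathcal F$. For $n\ge2$ and $1\le k\le n$, let $R(n,k)$ be the infimum of the risk over estimators of degree $k$ with $\hat f(0)\ge0$. Write

$$\rho_n=n^{-2\beta/(2\beta+d)},\qquad \sigma_n=n^{-4/(4+d)}.$$

The letters $c,C$ denote positive constants that do not depend on $n$, $k$ or $f$.

**THEOREM 2.1.** *Assume* (3). *Then*

$$c\,(\rho_n+\sigma_ne^{-Ck})\le R(n,k)\le C\,(\rho_n+\sigma_ne^{-ck}).$$

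**REMARK 2.1.** Without the sign constraint, degree 1 attains $\rho_n$. With it, the second-order rate $\sigma_n$ is optimal at every fixed degree, however large $\beta$ is.

**REMARK 2.2.** The constants in the two exponentials do not match. The theorem locates the transition at $k\asymp\log n$, but does not give the exact rate during the transition.

## 3. Sums of nonnegative terms.

Let $R^+(n,k)$ be the infimum of the risk over termwise nonnegative estimators of degree $k$. Define

$$\omega=4\beta+6d+d^2,\qquad \tau_{n,k}=n^{-4(\beta+d)/\omega}\,k^{-2d(\beta-2)/\omega},\qquad k_n=n^{d/(2\beta+d)}.$$

Then $\tau_{n,k}=\rho_n(k_n/k)^{2d(\beta-2)/\omega}$, and $\tau_{n,1}/\sigma_n$ is a negative power of $n$.

**THEOREM 3.1.** *Assume* (3). *Then*

$$c\,(\rho_n+\tau_{n,k}+\sigma_ne^{-Ck})\le R^+(n,k)\le C\,(\rho_n+\tau_{n,k}+\sigma_ne^{-ck}).$$

*In particular, for a sufficiently large constant $C_0$,*

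$$R^+(n,k)\asymp\tau_{n,k}\qquad\text{when } C_0\log n\le k\le k_n,$$

*and $R^+(n,k)=O(\rho_n)$ if and only if $k/k_n$ is bounded away from zero.*

**REMARK 3.1.** Take $d=1$ and $\beta=4$. No choice of nonnegative kernel, window rule or truncation in (1) gives risk $O(n^{-8/9})$ with pilot samples of size $o(n^{1/9})$. This remains true if each observation has its own pilot sample, or if the result is averaged over all pilot samples.

**REMARK 3.2.** The term $\tau_{n,k}$ has a simple explanation on the line. In Theorem 4.2 of Hall, Hu and Marron (1995), the pilot changes the limiting variance to that of the signed kernel $\{3K(z)+zK'(z)\}/2$. For a termwise nonnegative estimator of degree $k$, the equivalent kernel can dip below zero by at most $Ck$. To cancel the second moment of a peak of width $r$, its negative part must therefore extend to a distance $H$ with $kH^3\gtrsim r^2$. This leaves a bias of order $r^2H^{\beta-2}$.

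**REMARK 3.3.** The upper bound is attained by an average over disjoint blocks, so overlapping subsamples do not improve the order for $k\ge C_0\log n$. Within a block we use a multiplicative correction, in the spirit of Jones, Linton and Nielsen (1995). The difficulty is that the correction must be nonnegative and have bias polynomially small in $n$, although only about $\log n$ observations may be available.

## 4. A variable window estimator with small pilot samples.

The lower bound of Theorem 3.1 is nearly attained within the family (1).

**THEOREM 4.1.** *Assume* (3), *and let $K$ be a continuous, radially symmetric probability density. If $C_0$ is sufficiently large and $C_0\log n\le k\le n$, there is an estimator of the form* (1) *whose risk is at most*

$$C(\log n)^d(\rho_n+\tau_{n,k}).$$

*The radius $r$ is nonrandom, and each $h_i$ is a function of $X_i$ and at most $k-1$ other observations with preassigned indices.*

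**REMARK 4.1.** These windows are tuned to the point of estimation, and they do not follow the square root law. For $d=1$ and $\beta=4$ they give risk $O(n^{-20/23}\log n)$ with pilot samples of logarithmic size.

## 5. Proofs.

### 5.1. Preliminaries.

Fix a smooth function $\phi$ supported in the unit ball, with $0\le\phi\le1$ and $\phi(0)=1$. For $w\le s_0$ put

$$\phi_1(t)=\phi(t/w),\qquad \phi_2(t)=|t/w|^2\phi(t/w),\qquad \psi_j=\phi_j-f_*\int\phi_j .$$

If $0\le z_1,z_2\le cw^\beta$ with $c$ small, then $f_*+z_1\psi_1+z_2\psi_2$ belongs to $\mathcal F$ and is at least $f_*/2$.

Take $w=s_0n^{-1/(2\beta+d)}$. The densities $f_*$ and $f_*+cw^\beta\psi_1$ have $\chi^2$-divergence $O(1/n)$, and their values at 0 differ by order $w^\beta$. The standard two-point argument [cf. Farrell (1972)] shows that

$$\text{every estimator has risk at least } c\rho_n. \tag{4}$$

Since a constant estimator has bounded risk, we may assume from now on that $n$ is large.

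For $k>0$, let $r_k=(k^{2\beta-4}/n^{d+2})^{1/\omega}$. This is the solution of

$$r^4(r^2/k)^{2(\beta-2)/(d+2)}=(nr^d)^{-1}. \tag{5}$$

We have $\tau_{n,k}=(nr_k^d)^{-1}$, and $kr_k^d\le1$ exactly when $k\le k_n$.

### 5.2. The lower bound in Theorem 2.1.

Let $\hat f(0)\ge0$ have degree $k$ and risk $\varepsilon^2<\infty$. For a signed function $g$ with $|g|\le Cf_*$ and $\int g=1$, put $M(g)=\sum_I\int T_I\,g^{\otimes I}$. When $g$ is a density, $M(g)=E_g\hat f(0)\ge0$.

Let $s=n^{-1/(4+d)}$ and

$$g(t)=\alpha^{-1}f_*(t)\left\{\frac{|t|^2}{1+|t|^2}-\frac{s^2}{2}\right\},$$

where $\alpha\in[c,1]$ makes the integral 1. Then $g\in\Sigma(C)$. It is nonnegative for $|t|\ge s$, and its minimum is $g(0)=-bs^2/\alpha$.

Let $v$ equal $bs^2/\alpha$ on $\{|t|\le s\}$, equal $-bs^2/\alpha$ on a ball of radius $s$ inside $\{2s\le|t|\le4s\}$, and vanish elsewhere. On the second ball $g\ge3bs^2/\alpha$. Hence $g+v$ is a density.

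Put $f_z=(1-z)f_*+zg$. For a small constant $c_0$ and $0\le z\le c_0$, we have $f_z\in\mathcal F$ and $f_z\ge f_*/2$. Moreover $f_z+v$ is a density, and $\int v^2/f_z\le Cs^{4+d}=C/n$. By the Cauchy–Schwarz inequality,

$$|M(f_z+v)-M(f_z)|\le\varepsilon\{(1+C/n)^n-1\}^{1/2}\le C\varepsilon .$$

Thus $p(z)=M(f_z+v)-f_z(0)$ is a polynomial of degree at most $k$ that is bounded by $C\varepsilon$ on $[0,c_0]$. Chebyshev's bound on the growth of polynomials gives $|p(1)|\le(4/c_0)^kC\varepsilon$. But $p(1)\ge-g(0)\ge bs^2$. Therefore $\varepsilon^2\ge c\sigma_ne^{-Ck}$, and (4) completes the proof. ∎

### 5.3. The lower bound in Theorem 3.1.

Since $R^+\ge R$, only the term $\tau_{n,k}$ remains. Take a termwise nonnegative estimator of degree $k$ with risk $\varepsilon^2\le1$, and define $h$ by $\varepsilon^2=(nh^d)^{-1}$. By (4), $h\le Cn^{-1/(2\beta+d)}$ and $h^\beta\le C\varepsilon$.

Averaging over permutations of the sample does not increase the risk. We may therefore assume that the estimator is a U-statistic $U$ with a symmetric kernel $T\ge0$ in $k$ variables. Put

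$$M(f)=E_fT,\qquad \nu_f(y)=k\,E_fT(y,X_2,\dots,X_k)\ge0 .$$

For $f\in\mathcal F$ we have $\int\nu_ff=kM(f)\le Ck$. The projection inequality $\operatorname{var}U\ge\sum_i\operatorname{var}E(U\mid X_i)$ [Hoeffding (1948)] gives

$$\int\{\nu_f-kM(f)\}^2f\le n\varepsilon^2=h^{-d}. \tag{6}$$

Let $h\le w\le s_0$, and let $f_z=f_*+z_1\psi_1+z_2\psi_2$ for $z\in[0,\zeta]^2$, where $\zeta=cw^\beta$. Since $f_*\le2f_z$,

$$\frac{\partial M(f_z)}{\partial z_j}=\int\nu_{f_z}\psi_j=\int\nu_{f_z}\phi_j+O(kw^d).$$

The bias is at most $\varepsilon$, so the average of the left side over the square is within $2\varepsilon/\zeta$ of $\psi_j(0)=\phi_j(0)+O(w^d)$. Let $\nu\ge0$ be the average of $\nu_{f_z}$ over the square, and put $\xi=kw^d+\varepsilon w^{-\beta}$. We obtain

$$\int\nu\phi_1\ge1-C\xi,\qquad \int\nu\phi_2\le C\xi .$$

By (6) and the Cauchy–Schwarz inequality, for a small constant $c_1\le1$,

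$$\int_{|t|\le c_1h}\nu\le Ckh^d+Cc_1^{d/2}\le C\xi+\tfrac14 .$$

Outside this ball, $\phi_2\ge(c_1h/w)^2\phi_1$. Since $\nu\ge0$, it follows that $C\xi\ge(c_1h/w)^2(3/4-C\xi)$. Hence, for some $c_2>0$,

$$kw^d+\varepsilon w^{-\beta}\ge2c_2(h/w)^2,\qquad h\le w\le s_0. \tag{7}$$

Choose $w=(c_2h^2/k)^{1/(d+2)}$, which is at most $s_0$ for large $n$. If $w\ge h$, then (7) gives $\varepsilon\ge c_2h^2w^{\beta-2}$. If $w<h$, then $\varepsilon\ge ch^\beta\ge ch^2w^{\beta-2}$. In either case, comparison with (5) shows that $h\le Cr_k$. Thus $\varepsilon^2\ge c\tau_{n,k}$. ∎

### 5.4. Two lemmas.

Let $\Phi$ be a bounded symmetric density on the unit ball. Let $J$ be a smooth symmetric kernel supported in that ball, with integral 1 and vanishing moments of orders $1,\dots,\ell$. Put $\mu=\int\Phi_rf$. Then $|\mu-f(0)|\le Cr^2$, so $b/2\le\mu\le L$ for $r\le r_*$, a small constant. The bounds below are uniform in such $r$ and in $f\in\mathcal F$.

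The first lemma estimates $1/\mu$ from very few observations. It combines the geometric series for a reciprocal [see Jacob and Thiery (2015)] with a hyperbolic truncation. Such truncations go back to Smolyak (1963), and are used for higher-order U-statistics by Robins, Li, Tchetgen and van der Vaart (2008).

**LEMMA 5.1.** *There is $\gamma>\beta-2$ such that, for each $A\ge1$, some statistic $Q_A$ of at most $C\log(2A)$ observations satisfies*

$$|Q_A|\le CA^d,\qquad EQ_A^2\le CA^d,\qquad |EQ_A-1/\mu|\le CA^{-\gamma}.$$

PROOF. Choose $\eta>0$ so small that $\gamma=(\beta-\eta)d/(d+2\eta)>\beta-2$. Let $w_j=2^{-j}w_0$ with $w_0\le1/2$, and put $P_j=J_{w_j}*\Phi_r$. Because $\Phi_r*f\in\Sigma(L)$,

$$|EP_j(X)-\mu|\le Cw_j^\beta,\qquad |P_j|\le Cw_j^{-d},\qquad EP_j(X)^2\le Cw_j^{-d}.$$

Average $P_0$ over $n_0=\lceil w_0^{-2\beta-d}\rceil$ observations, project the result onto $[b/2,L]$, and call its reciprocal $V$. Then $0<V\le2/b$ and $|1-\mu EV|\le Cw_0^\beta$. With one further observation $X$, define

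$$\Delta_0=1-VP_0(X),\qquad \Delta_j=V\{P_{j-1}(X)-P_j(X)\},\quad j\ge1.$$

We have $\sum_jE\Delta_j=1-\mu EV$. For a constant $C_1$ independent of $w_0$,

$$|E\Delta_j|\le C_1w_j^\beta,\qquad |\Delta_j|\le C_1w_j^{-d},\qquad (E\Delta_j^2)^{1/2}\le C_1w_j^{-d/2}.$$

Fix $w_0$ so that $C_1\sum_jw_j^\eta\le1/2$. For a finite sequence $\mathbf j=(j_1,\dots,j_p)$ with $p\ge0$, write $\pi(\mathbf j)=\prod_lw_{j_l}$. Summing over all such sequences gives

$$\sum_{\mathbf j}C_1^p\pi(\mathbf j)^\eta\le2,\qquad EV\sum_{\mathbf j}\prod_{l=1}^pE\Delta_{j_l}=\frac1\mu, \tag{8}$$

the second series being absolutely convergent.

Let superscripts denote copies computed from disjoint batches of $n_0+1$ observations. With $\theta=A^{-d/(d+2\eta)}$, put

$$Q_A=V^{(0)}\sum_{\pi(\mathbf j)\ge\theta}\ \prod_{l=1}^p\Delta^{(l)}_{j_l}.$$

Only lengths $p\le\log_2(1/\theta)$ occur, so $C\log(2A)$ observations suffice. By (8), independence and Minkowski's inequality,

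$$|Q_A|\le C\theta^{-d-\eta},\qquad (EQ_A^2)^{1/2}\le C\theta^{-d/2-\eta},\qquad |EQ_A-1/\mu|\le C\theta^{\beta-\eta}.$$

These imply the stated bounds. ∎

The second lemma estimates the relative bias $1-f(0)/\mu$. Coarse scales of the bias are multiplied by accurate reciprocals, and fine scales by crude ones.

**LEMMA 5.2.** *Let $r\le H\le1/2$ and $a=r^2H^{-d-2}$, and let the integer $q$ exceed a sufficiently large constant. There are statistics $Z_i$, $0\le i\le\log_2(1/H)$, with $Z_i$ depending on at most $\min\{q,C(i+1)\}$ observations, such that*

$$|Z_i|\le Ca4^{-i},\qquad EZ_i^2\le Ca16^{-i},\qquad |EZ_i|\le Cr^2(2^iH)^{\beta-2}, \tag{9}$$

$$\sum_iEZ_i=1-f(0)/\mu+O\{r^2(H^{\beta-2}+e^{-cq})\}. \tag{10}$$

PROOF. For $r\le s\le1$ let $D_s=\Phi_r*J_s-J_s$. It is supported in $\{|t|\le2s\}$. Taylor expansion and the symmetry of $\Phi$ give $|D_s|\le Cr^2s^{-d-2}$. The second derivatives of $J_s*f-f$ are uniformly $O(s^{\beta-2})$, so the same expansion gives

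$$\int D_sf=\mu-f(0)+O(r^2s^{\beta-2}).$$

Put $H_i=2^iH$ and $G_i=D_{H_i}-D_{H_{i+1}}$, except that $G_i=D_{H_i}$ for the last index, at which $H_i>1/2$. Writing $g_i=\int G_if$, we have

$$|G_i|\le Cr^2H_i^{-d-2},\qquad EG_i(X)^2\le Cr^4H_i^{-d-4},\qquad |g_i|\le Cr^2H_i^{\beta-2},$$

and $\sum_ig_i=\mu-f(0)+O(r^2H^{\beta-2})$.

Let $A_i=\min(2^i,e^{cq})$, with $c$ so small that $Q_{A_i}$ uses at most $q-1$ observations. Define $Z_i=G_i(X)Q_{A_i}$, where $X$ is a further observation. Lemma 5.1 and $r\le H$ give (9). Since $\gamma>\beta-2$,

$$\sum_i|g_i|A_i^{-\gamma}\le Cr^2(H^{\beta-2}+e^{-c\gamma q}),$$

and (10) follows. ∎

### 5.5. The upper bound in Theorem 3.1.

For bounded $k$, an ordinary kernel estimator suffices. Also $R^+$ is nonincreasing in $k$, and the asserted bound is $O(\rho_n)$ at $k=\lfloor k_n\rfloor$. We may therefore assume that $k$ exceeds a large constant and is at most $k_n$.

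Suppose that $r\le r_*$ and $kr^d\le1$. Apply Lemma 5.2 with $q=\lfloor k/3\rfloor$ and $H^{d+2}=C_2r^2/k$, so that $a=k/C_2$. The constant $C_2\ge1$ is chosen below. Then $H\ge r$, and $H\le1/2$ once $r_*$ is small enough. Put

$$B=r^2(H^{\beta-2}+e^{-c_3k}),\qquad \Lambda=\min(k,H^{-1/2}),$$

with $c_3>0$ such that the error in (10) is $O(B)$. Call $i$ *fine* if $2^i\le\Lambda$, and *coarse* otherwise. We construct three statistics, each from its own third of a block of $k$ observations.

*Fine indices.* Let $m_i=\lfloor c_4k2^{-i/2}\rfloor$. For small $c_4$, a third of the block supplies $m_i$ copies $Z_{il}$ of each fine $Z_i$, all mutually independent. Since $2^i\le k$ and $k$ is large, $m_i\ge c_4k2^{-i/2}/2$. By (9), we can choose $C_2$ so that $2|Z_i|\le m_i$. Then

$$W=\prod_{i\text{ fine}}\ \prod_{l=1}^{m_i}\left(1-\frac{2Z_{il}}{m_i}\right)\ge0 .$$

This is a fixed-sample form of the Poisson estimator described by Jacob and Thiery (2015). By (9), $\sum_{\rm fine}|EZ_i|\le Cr^2H^{(\beta-2)/2}$, and the square of this quantity is $O(B)$. Independence therefore gives

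$$EW=1-2\sum_{\rm fine}EZ_i+O(B),\qquad EW^2\le\exp\left\{4\sum_{\rm fine}\left(|EZ_i|+\frac{EZ_i^2}{m_i}\right)\right\}\le C. \tag{11}$$

*Coarse indices.* Compute $Z=2\sum_{\rm coarse}Z_i$ from one common batch of at most $\min\{q,C\log(1/H)\}$ observations. By (9),

$$|Z|\le Ca\Lambda^{-2},\qquad EZ^2\le Ca\Lambda^{-4},\qquad |EZ|\le Cr^2\le\tfrac12 .$$

The second third supplies $m\ge\max\{1,ck/\log(1/H)\}$ independent copies. Let $Y$ be their average and $\bar Y$ its projection onto $[-1,1]$.

If $\Lambda=k$, then $|Z|\le1$ for large $C_2$, and $\bar Y=Y$. If $\Lambda=H^{-1/2}$, Bernstein's inequality gives

$$E|Y-\bar Y|\le Ca\,P(|Y-EY|>\tfrac12)\le Cr^2H^{-d-2}\exp\left\{-\frac{c}{H\log(1/H)}\right\}\le CB.$$

In both cases,

$$E\bar Y=2\sum_{\rm coarse}EZ_i+O(B). \tag{12}$$

*The estimator.* Let $S$ be the average of $\Phi_r$ over $q$ observations in the last third, and put

$$T=S\,(W+1-\bar Y)/2\ \ge0 .$$

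By (10)–(12) and independence,

$$ET=\mu\Big\{1-\sum_iEZ_i+O(B)\Big\}=f(0)+O(B),\qquad ET^2\le C\,ES^2\le \frac{C}{kr^d}.$$

The average of $T$ over $\lfloor n/k\rfloor$ disjoint blocks is termwise nonnegative of degree $k$. Its risk is at most $C\{B^2+(nr^d)^{-1}\}$. Take

$$r=r_*\min\{r_k,\ (e^{2c_3k}/n)^{1/(4+d)}\}.$$

Since $k\le k_n$, we have $r\le r_*$ and $kr^d\le1$, as required. By (5), $B^2\le C(nr^d)^{-1}$. The risk is therefore at most $C(nr^d)^{-1}\le C(\tau_{n,k}+\sigma_ne^{-ck})$. ∎

### 5.6. The upper bound in Theorem 2.1.

Let $Y=n^{-1}\sum_iJ_h(X_i)$ with $h=n^{-1/(2\beta+d)}$. Its risk is $O(\rho_n)$. Let $P$ be the Taylor polynomial of $\sqrt y$ about $2L$, of degree $p=\lceil C\log n\rceil$. The series converges geometrically on $[b/2,2L]$. Hence $|P(y)^2-y|\le1/n$ on this interval when $C$ is large.

By Bernstein's inequality, $Y$ leaves the interval with probability at most $2\exp(-cnh^d)$. Also $|Y|\le Cn$, so $P(Y)^2\le\exp(C\log^2n)$ always. Thus $P(Y)^2$ is a nonnegative estimator of degree $2p$ with risk $O(\rho_n)$. This settles $k\ge2p$.

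For $k<2p$, recall that $\tau_{n,1}/\sigma_n$ is a negative power of $n$. Hence $\tau_{n,k}\le\sigma_ne^{-ck}$ for small $c$, and the result follows from $R\le R^+$. ∎

### 5.7. Proof of Theorem 4.1.

Choose $u\ne0$ with $K(u)>0$, and put $\kappa=|u|^dK(u)$. For $t\ne0$, the continuous function $h\mapsto K_h(t)$ equals $\kappa|t|^{-d}$ at $h=|t|/|u|$ and tends to 0 as $h\to\infty$. It therefore takes every value in $(0,\kappa|t|^{-d}]$. Let $\Phi(t)=\min\{A,\kappa|t|^{-d}/2\}$ on the unit ball, with $A$ chosen to make $\Phi$ a density.

As before, we may assume that $k\le k_n$. Put

$$k'=k/\log^2n,\qquad r=r_{k'},\qquad H^{d+2}=C_2r^2/k'.$$

Then $kr^d\le1$, and for large $n$ we have $r\le r_*$ and $r\le H\le1/2$. Apply Lemma 5.2 with $q=\lceil C\log n\rceil$, so large that $e^{-cq}\le1/n$. The statistic $Z=\sum_iZ_i$, computed from one batch of $q$ observations, satisfies $|Z|\le Ca$, $EZ^2\le Ca$ and $|EZ|\le1/4$, where $a=k'/C_2$.

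Divide the sample into groups of sizes between $k/3$ and $k$. For each observation $X_j$, let $Y_j$ be the average of $m\ge ck/\log n$ independent copies of $Z$ computed from the other members of its group. This is possible when $C_0$ is large. Let $\bar Y_j$ be the projection of $Y_j$ onto $[-1/2,1/2]$. Bernstein's inequality gives

$$P(\bar Y_j\ne Y_j)\le2e^{-cm/a}\le2n^{-cC_2}.$$

Since $|Y_j|\le Cn$, the projection changes the mean by $O(1/n)$ when $C_2$ is large.

For $0<|X_j|<r$, let $h_j$ be the smallest $h\ge|X_j|/|u|$ such that

$$K_h(X_j)=\Phi_r(X_j)(1-\bar Y_j).$$

It exists because the right side lies in $(0,\kappa|X_j|^{-d}]$. For other $j$, put $h_j=r$. At $x=0$, estimator (1) then equals $n^{-1}\sum_j\Phi_r(X_j)(1-\bar Y_j)$ almost surely.

By (10), its bias is $O(r^2H^{\beta-2}+1/n)$. The groups are independent, and the sum over one group has second moment at most $C(k^2+kr^{-d})\le Ckr^{-d}$. The variance is therefore at most $C(nr^d)^{-1}$. By (5), the risk is at most

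$$C\tau_{n,k'}=C\tau_{n,k}(\log n)^{4d(\beta-2)/\omega}\le C\tau_{n,k}(\log n)^d. \qquad ∎$$
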